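\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\G}{\vec G}
\newcommand{\SIGMA}{\vec\sigma}
\newcommand{\PSI}{\vec\psi}
\newcommand{\MU}{\vec\mu}
\newcommand{\GAMMA}{{\vec\gamma}}
\newcommand{\THETA}{{\vec\theta}}
\newcommand{\Erw}{\mathrm E}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pst}{\mathcal P_*^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\dinf}{d_{\mathrm{inf}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\bck}[1]{\left\langle #1\right\rangle}

\begin{document}

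\title{The replica symmetric mutual information from the chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula for the mutual information of the teacher-student scheme on sparse random factor graphs [Coja-Oghlan, Krzakala, Perkins, Zdeborov\'a: Advances in Mathematics 2018].
Both inequalities follow from one estimate on the growth of a Kullback--Leibler divergence when a Poisson batch of constraints is added.
The proof uses no reweighted model, no contiguity, no concentration of the free energy and no replicas.
It needs only the convexity assumption among the three original hypotheses, and it gives the error term $O(n^{-1/3})$.
As applications we recover the information-theoretic threshold and treat a disassortative block model with colour-dependent degrees.
\end{abstract}

\maketitle

\section{Introduction}

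\noindent
In many inference problems a hidden assignment of $n$ variables has to be estimated from $O(n)$ noisy observations, each of which involves a few randomly chosen variables.
Community detection and the decoding of sparse graph codes are the standard examples.
The cavity method of statistical physics predicts how much such data reveal: the mutual information per variable should converge to the value of a variational problem over distributions on a simplex~\cite{Decelle,MM}.

Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a~\cite{CKPZ} proved this prediction for a broad class of models.
Their plan is easy to describe.
Reveal a few hidden values to decorrelate the posterior, add variables one by one to get one bound, and interpolate to get the other.
Carrying out the plan is much harder, because every new constraint is correlated with the hidden assignment and this correlation has to be tracked through both arguments.

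The aim of this paper is to show that no such tracking is needed.
We regard the constraints as a Poisson process and measure its Kullback--Leibler divergence from a process without a hidden assignment.
By the chain rule, the effect of extra constraints is then an exact average over constraints that are \emph{independent} of everything else.
We evaluate this average once, and each of the two bounds becomes a telescoping sum.
The general statements are in Section~\ref{Sec_general}.
We start with an example that lies outside the scope of~\cite{CKPZ}.

\subsection{The stochastic block model}
Fix $q\geq2$, $d>0$ and penalties $c_1,\ldots,c_q\in[0,1)$.
Choose a colouring $\SIGMA^*\in[q]^n$ uniformly.
Let $\G^*$ have $\Po(dn/2)$ independent edges, where $(v,w)\in[n]^2$ is drawn with probability proportional to $1-c_{\SIGMA^*_v}\vec1\{\SIGMA^*_v=\SIGMA^*_w\}$.
With $\xi=1-q^{-2}\sum_\omega c_\omega$, a vertex of colour $\omega$ has asymptotic mean degree $d_\omega=d(1-c_\omega/q)/\xi$.

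For a finite set $\Omega$ write $\cP(\Omega)$ for the simplex of distributions on $\Omega$ and $u$ for the uniform distribution.
Let $\Pst(\Omega)$ consist of the probability measures on $\cP(\Omega)$ with mean $u$.
Throughout, $\Lambda(x)=x\ln x$, the symbols $\MU^{(\pi)}$ with various subscripts denote independent samples from $\pi$, and $\GAMMA$ is an independent $\Po(d)$ variable unless stated otherwise.

\begin{theorem}\label{Thm_sbm}
The mutual information per vertex $\frac1nI(\SIGMA^*,\G^*)$ is within $O(n^{-1/3})$ of
\[
\frac d2\bigg(\sum_{\omega}\frac{\Lambda(1-c_\omega)}{q^2\xi}-\ln\xi\bigg)
-\sup_{\pi\in\Pst([q])}\Erw\bigg[\Lambda\bigg(\sum_{\omega}\frac{e^{d-d_\omega}}q\prod_{i=1}^{\GAMMA}\frac{1-c_\omega\MU_i^{(\pi)}(\omega)}\xi\bigg)
-\frac d2\Lambda\bigg(\frac{1-\sum_\omega c_\omega\MU_1^{(\pi)}(\omega)\MU_2^{(\pi)}(\omega)}\xi\bigg)\bigg].
\]
\end{theorem}

\noindent
For equal penalties this is the planted Potts antiferromagnet, whose limit was found in~\cite{CKPZ}.

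\section{The teacher-student scheme and the information-theoretic threshold}\label{Sec_general}

\subsection{The mutual information}
Fix a set $\Omega$ of $q$ spins, an integer $k\geq2$ and $d>0$.
Let $\PSI$ be drawn from a distribution $p$ on a finite set $\Psi$ of weight functions $\Omega^k\to(0,2)$.
In the \emph{teacher-student scheme} the ground truth $\SIGMA^*\in\Omega^n$ is uniformly random.
Given $\SIGMA^*$, the factor graph $\G^*$ is a list of $\vec m=\Po(dn/k)$ independent pairs $(y,\psi)\in[n]^k\times\Psi$, each with distribution%
\footnote{In \cite[Definition~2.1]{CKPZ} the normalising constant is displayed as $n^k\xi$, its value for a balanced ground truth. We normalise exactly, as in \cite[Fact~3.1]{CKPZ}.}
\begin{equation}\label{eqTeacher}
\mathrm P[(y,\psi)\mid\SIGMA^*]\ \propto\ p(\psi)\psi(\SIGMA^*_y),\qquad\text{where }\sigma_y=(\sigma_{y_1},\ldots,\sigma_{y_k}).
\end{equation}

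We identify a spin with the point mass on it and extend functions of spins multilinearly to distributions.
Thus $\psi(\mu_1,\ldots,\mu_k)=\sum_{\tau\in\Omega^k}\psi(\tau)\prod_j\mu_j(\tau_j)$.
Put $\xi=\Erw\PSI(u,\ldots,u)$.
With an independent uniform $\vec h\in[k]$ let
\[
\PSI^\circ(\omega,\tau_1,\ldots,\tau_{k-1})=\PSI(\tau_1,\ldots,\tau_{\vec h-1},\omega,\tau_{\vec h},\ldots,\tau_{k-1}),
\]
and let $\PSI_1^\circ,\PSI_2^\circ,\ldots$ be independent copies of $\PSI^\circ$.
In this notation the hypotheses of~\cite{CKPZ} are the following.
\begin{description}
\item[SYM] $\Erw\PSI(u,\ldots,u,\omega,u,\ldots,u)=\xi$ for every $\omega\in\Omega$ in each of the $k$ positions.
\item[BAL] The map $\mu\mapsto\Erw\PSI(\mu,\ldots,\mu)$ is concave on $\cP(\Omega)$, and $u$ is a maximiser.
\item[POS] For all $\rho,\pi\in\Pst(\Omega)$ and each of the functions $g(x)=(1-x)^l$, $l\geq2$,
\begin{equation}\label{eqPOS}
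\Erw\Big[g\big(\PSI(\MU_1^{(\rho)},\ldots,\MU_k^{(\rho)})\big)+(k-1)g\big(\PSI(\MU_1^{(\pi)},\ldots,\MU_k^{(\pi)})\big)
-k\,g\big(\PSI^\circ(\MU_1^{(\rho)},\MU_2^{(\pi)},\ldots,\MU_k^{(\pi)})\big)\Big]\geq0.
\end{equation}
\end{description}
The main theorem of that paper, which we are going to reprove, reads as follows.

\begin{theorem}[{\cite[Theorem~2.2]{CKPZ}}]\label{Thm_main}
For $\pi\in\Pst(\Omega)$ put
\[
\cB(d,\pi)=\Erw\bigg[\frac{\xi^{-\GAMMA}}q\Lambda\bigg(\sum_{\omega\in\Omega}\prod_{i=1}^{\GAMMA}\PSI_i^\circ(\omega,\MU_{i,1}^{(\pi)},\ldots,\MU_{i,k-1}^{(\pi)})\bigg)
-\frac{d(k-1)}{k\xi}\Lambda\big(\PSI(\MU_1^{(\pi)},\ldots,\MU_k^{(\pi)})\big)\bigg].
\]
Under {\bf SYM}, {\bf BAL} and {\bf POS}, for every $d>0$,
\[
\lim_{n\to\infty}\frac1nI(\SIGMA^*,\G^*)=\ln q+\frac d{k\xi q^k}\sum_{\tau\in\Omega^k}\Erw\Lambda(\PSI(\tau))-\sup_{\pi\in\Pst(\Omega)}\cB(d,\pi).
\]
\end{theorem}

Our proof gives more at no extra cost.
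Dividing all weight functions by $\xi$ does not affect (\ref{eqTeacher}).
So let us allow arbitrary positive weights and normalise them so that $\xi=1$.
Define
\begin{align}
S(\pi)&=\Erw\Lambda\bigg(\frac1q\sum_{\omega\in\Omega}e^{d-d\,\Erw\PSI^\circ(\omega,u,\ldots,u)}\prod_{i=1}^{\GAMMA}\PSI_i^\circ(\omega,\MU_{i,1}^{(\pi)},\ldots,\MU_{i,k-1}^{(\pi)})\bigg),\label{eqS}\\
J(\rho,\pi)&=\Erw\Lambda\big(\PSI^\circ(\MU_1^{(\rho)},\MU_2^{(\pi)},\ldots,\MU_k^{(\pi)})\big),\qquad
\cE=q^{-k}\sum_{\tau\in\Omega^k}\Erw\Lambda(\PSI(\tau)),\nonumber\\
b(d)&=\sup_{\pi\in\Pst(\Omega)}\Big\{S(\pi)-\frac{d(k-1)}kJ(\pi,\pi)\Big\}.\nonumber
\end{align}

\begin{theorem}\label{Thm_general}
Suppose that $\xi=1$ and that
\begin{equation}\label{eqConvex}
J(\rho,\rho)+(k-1)J(\pi,\pi)\geq kJ(\rho,\pi)\qquad\text{for all }\rho,\pi\in\Pst(\Omega).
\end{equation}
Then $\frac1nI(\SIGMA^*,\G^*)=\frac dk\cE-b(d)+O(n^{-1/3})$.
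\end{theorem}

\noindent
We will see that {\bf POS} implies (\ref{eqConvex}) and that {\bf SYM} only serves to remove the exponential factor from (\ref{eqS}).
In particular, Theorem~\ref{Thm_main} holds without {\bf BAL}.

\subsection{The information-theoretic threshold}
The \emph{null model} $\G$ is a list of $\Po(dn/k)$ independent pairs $(y,\psi)$ in which $y$ is uniform and $\psi$ is drawn independently from $p$.
For a factor graph $G$ let $\psi_G(\sigma)=\prod_{(y,\psi)\in G}\psi(\sigma_y)$, and let $\SIGMA_G\in\Omega^n$ be sampled with probabilities proportional to $\psi_G$.
The threshold theorem of~\cite{CKPZ} follows from Theorem~\ref{Thm_general} in a few lines.

\begin{corollary}[{\cite[Theorem~2.6]{CKPZ}}]\label{Cor_threshold}
Assume {\bf SYM}, {\bf BAL} and {\bf POS}, and let $\dinf$ be the infimum of the $d>0$ with $\sup_\pi\cB(d,\pi)>\ln q+\frac dk\ln\xi$.
Then $\frac1n\KL{\G^*,\SIGMA^*}{\G,\SIGMA_{\G}}$ converges. The limit is zero for $d<\dinf$ and positive for $d>\dinf$.
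\end{corollary}

\subsection{Discussion and related work}
The plan of combining pinning, a cavity step and interpolation is that of~\cite{CKPZ}, and its components are older.
The cavity step is the scheme of Aizenman, Sims and Starr~\cite{ASS}.
Guerra's interpolation method~\cite{Guerra} was adapted to sparse systems in~\cite{FranzLeone,PT} and to inference in~\cite{AbbeMontanari,MontanariBounds}; we run it in discrete steps, as do Bayati, Gamarnik and Tetali~\cite{BGT}.
Pinning is due to Montanari~\cite{Montanari} and to Raghavendra and Tan~\cite{RT}.
Our Lemma~\ref{Lemma_pinning} is the entropy argument of~\cite{RT} in its known form for several coordinates (see~\cite{JKR,MR}).

What is new here is the reduction of both bounds to Proposition~\ref{Prop_step} by way of the identity (\ref{eqChain}).
This removes most of the proof in~\cite[Section~3]{CKPZ}.
\begin{itemize}
\item That proof passes to a reweighted model whose Gibbs measure is the posterior. It then needs contiguity, concentration of the free energy, and couplings of ground truths whose law depends on the number of constraints. We keep one ground truth throughout and use its actual posterior.
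\item Its cavity step has to determine the joint empirical distribution of the true spins and the Gibbs marginals. In (\ref{eqChain}) the new constraints do not see the true spins, so this question does not arise.
\item Its interpolation is a separate calculation with derivatives and series of replicas. Ours reuses the estimate from the cavity step.
\item It gets from pairs to tuples of coordinates by a result of Bapst and Coja-Oghlan~\cite{BC}. We treat tuples directly.
\end{itemize}
We do not revisit the results on Belief Propagation fixed points and on condensation that~\cite{CKPZ} goes on to derive.

Later work has mostly widened the scope of Theorem~\ref{Thm_main} while keeping the reweighted model.
Given degree distributions are treated in~\cite{CHLMPP}.
Panagiotou and Pasch~\cite{PP} allow non-uniform priors and bound the rate of convergence; in place of {\bf SYM} and {\bf BAL} they require that the prior maximise $\mu\mapsto\Erw\PSI(\mu,\ldots,\mu)$.
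Both papers already use {\bf POS} in the weaker form (\ref{eqConvex}).

The closest relative of our approach is the work of Dominguez and Mourrat~\cite{DM1,DM2} on the block model with two communities, which builds on notes of Barbier and Panchenko that we have not seen.
They also work with the exact posterior and with Poisson processes of unary observations, and their functional contains an exponential factor like the one in (\ref{eqS}).
They obtain the variational formula in the disassortative case by interpolation and cavity computations, in a framework that relies on the concentration of multi-overlaps.
They also show that the analogous formula fails for a bipartite model without convexity~\cite{DM2}.
A different route, adaptive interpolation, has been carried out for sparse parity checks observed through an erasure channel~\cite{BCM}.
For the dense spiked Wigner model a short proof of the replica formula was given by El Alaoui and Krzakala~\cite{EK}.

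\subsection{Preliminaries and notation}
Constants in $O(\,\cdot\,)$ depend only on $d,k,\Omega,\Psi,p$.
We write $\|\cdot\|$ for the total mass norm of a signed measure, which on a finite set is the $\ell^1$-norm.
Pinsker's inequality then reads $\|\mu-\mu'\|^2\leq2\KL\mu{\mu'}$.
Besides this, we use only basic properties of entropy and of Poisson processes, and three elementary facts.

First, if $Q$ is a fixed distribution and $P_Y$, $P_{Y|X}$ are the law and the conditional law of $Y$, then
\begin{equation}\label{eqGolden}
\Erw\KL{P_{Y|X}}Q=I(X,Y)+\KL{P_Y}Q.
\end{equation}
Second, $\Lambda(xy)=x\Lambda(y)+y\Lambda(x)$. Hence for independent positive $X_1,\ldots,X_r$ of mean one,
\begin{equation}\label{eqProduct}
\Erw\Lambda(X_1\cdots X_r)=\Erw\Lambda(X_1)+\cdots+\Erw\Lambda(X_r).
\end{equation}
Third, let $\lambda_\sigma\in\cP(\Omega)$ be the empirical distribution of $\sigma_1,\ldots,\sigma_n$, and let $\zeta(\sigma)=\Erw\PSI(\lambda_\sigma,\ldots,\lambda_\sigma)$, so that the normalising constant in (\ref{eqTeacher}) is $n^k\zeta(\SIGMA^*)$.
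Each $\lambda_{\SIGMA^*}(\omega)$ has variance at most $1/(qn)$, and therefore
\begin{equation}\label{eqBalanced}
\Erw\|\lambda_{\SIGMA^*}-u\|\leq\sqrt{q/n},\qquad\Erw|\zeta(\SIGMA^*)-\xi|=O(n^{-1/2}).
\end{equation}

\section{The replica symmetric formula}\label{Sec_proof}

\noindent
In Section~\ref{Sec_overview} we set up the proof of Theorem~\ref{Thm_general} and state its steps, which the subsequent subsections establish.
Unless we say otherwise, $\xi=1$. Fix $K\geq1$ such that all weights lie in $[1/K,K]$.

\subsection{Overview}\label{Sec_overview}

\subsubsection{Poisson factor graphs}
Extend $\SIGMA^*$ to an infinite sequence of independent uniform spins.
A \emph{constraint} is a function $a$ of finitely many coordinates of $\sigma\in\Omega^{\mathbb N}$ with values in $[1/K,K]$.
An \emph{intensity} is a finite measure $\nu$ on the constraints that depend only on $\sigma_1,\ldots,\sigma_n$, for some $n$.
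If $\nu$ is also invariant under permutations of these $n$ coordinates, we call it \emph{$n$-exchangeable}.

Let $\G(\nu)$ be a Poisson process with intensity $\nu$, independent of everything else.
Given $\SIGMA^*$, let $\G^*(\nu)$ be a Poisson process with intensity $a(\SIGMA^*)\dd\nu(a)$.
Given $\SIGMA^*=\sigma$, the density of $\G^*(\nu)$ with respect to the law of $\G(\nu)$ is
\begin{equation}\label{eqL}
L_\nu(G,\sigma)=\exp\Big(\int(1-a(\sigma))\dd\nu(a)\Big)\prod_{a\in G}a(\sigma).
\end{equation}
Averaging $\ln L_\nu$ over $\G^*(\nu)$ given $\SIGMA^*=\sigma$, we find the divergence of the two laws:
\begin{equation}\label{eqPoissonKL}
\Erw\Lambda(L_\nu(\G(\nu),\sigma))=\int\big(\Lambda(a(\sigma))-a(\sigma)+1\big)\dd\nu(a)=O(\|\nu\|).
\end{equation}
The quantity that we need is the divergence with $\SIGMA^*$ hidden,
\[
D(\nu)=\KL{\G^*(\nu)}{\G(\nu)}.
\]

Three kinds of constraints will occur.
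With $\vec y_1,\vec y_2,\ldots\in[n]$ independent and uniform and $\pi\in\Pst(\Omega)$, let
\begin{align*}
\alpha_n&\quad\text{be the law of}\quad\sigma\mapsto\PSI(\sigma_{\vec y_1},\ldots,\sigma_{\vec y_k}),\\
\beta_{n,\pi}&\quad\text{be the law of}\quad\sigma\mapsto\PSI^\circ(\sigma_{\vec y_1},\MU_2^{(\pi)},\ldots,\MU_k^{(\pi)}),\\
\kappa_n&\quad\text{be the law of}\quad\sigma\mapsto\PSI^\circ(\sigma_{n+1},\sigma_{\vec y_1},\ldots,\sigma_{\vec y_{k-1}}).
\end{align*}
These describe an ordinary constraint, a unary constraint and a constraint at a new variable.
The teacher-student scheme corresponds to $\nu_n=\frac{dn}k\alpha_n$, as we verify in Section~\ref{Sec_Poisson}.

\begin{lemma}\label{Lemma_Poisson}
We have $I(\SIGMA^*,\G^*)=\frac{dn}k\cE-D(\nu_n)+O(\sqrt n)$.
\end{lemma}

\subsubsection{Pinning and the chain rule}
Let $T\geq1$ be an integer, choose $\THETA\in\{0,\ldots,T-1\}$ uniformly and independently, and reveal the first $\THETA$ spins $\SIGMA^*_{[\THETA]}$.
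Let $Z_\nu(G)$ be the average of $L_\nu(G,\sigma)$ over the $\sigma$ that agree with the revealed spins.
This is the density of $\G^*(\nu)$ given $\THETA$ and $\SIGMA^*_{[\THETA]}$.
Set
\[
\Phi(\nu)=\Erw\ln Z_\nu(\G^*(\nu)).
\]
By (\ref{eqGolden}) we have $\Phi(\nu)=D(\nu)+I(\SIGMA^*_{[\THETA]},\G^*(\nu)\mid\THETA)$, and so
\begin{equation}\label{eqCost}
D(\nu)\leq\Phi(\nu)\leq D(\nu)+T\ln q.
\end{equation}
Let $\mu$ be the posterior distribution of $\SIGMA^*$ given $\G^*(\nu)$, $\THETA$ and $\SIGMA^*_{[\THETA]}$.
We write $\bck{\,\cdot\,}$ for the average over $\sigma$ drawn from $\mu$, and $\mu_y$ for the law of $\sigma_y$, where $y$ is an index or a tuple of indices.

\begin{lemma}\label{Lemma_chain}
For any two intensities $\nu,\eta$,
\begin{equation}\label{eqChain}
\Phi(\nu+\eta)-\Phi(\nu)=\Erw\Lambda\big(\bck{L_\eta(\G(\eta),\sigma)}\big).
\end{equation}
Moreover, $|\Phi(\nu)-\Phi(\nu')|=O(\|\nu-\nu'\|)$ for all intensities $\nu,\nu'$.
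\end{lemma}
\begin{proof}
Realise $\G^*(\nu+\eta)$ as the union of $\G^*(\nu)$ and $\G^*(\eta)$, independent given $\SIGMA^*$.
The densities (\ref{eqL}) multiply, so Bayes' formula gives
$Z_{\nu+\eta}(\G^*(\nu+\eta))=Z_\nu(\G^*(\nu))\bck{L_\eta(\G^*(\eta),\sigma)}$.
Thus the left side of (\ref{eqChain}) is $\Erw\ln\bck{L_\eta(\G^*(\eta),\sigma)}$.
Given $\G^*(\nu)$, $\THETA$ and $\SIGMA^*_{[\THETA]}$, the process $\G^*(\eta)$ has density $\bck{L_\eta(\,\cdot\,,\sigma)}$ with respect to the law of $\G(\eta)$.
This proves (\ref{eqChain}).

By Jensen's inequality and (\ref{eqPoissonKL}), the right side of (\ref{eqChain}) lies between $\Lambda(1)=0$ and $\Erw\bck{\Lambda(L_\eta(\G(\eta),\sigma))}=O(\|\eta\|)$.
The second claim follows by comparing both $\nu$ and $\nu'$ with their minimum $\nu\wedge\nu'$.
\end{proof}

The revealed spins make a few random coordinates nearly independent under $\mu$.
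The proof of this is in Section~\ref{Sec_pinning}.

\begin{lemma}\label{Lemma_pinning}
Let $n\geq2T$ and let $\nu$ be $n$-exchangeable.
For every $r\geq1$ and an independent uniform $\vec y\in[n]^r$,
\[
\Erw\|\mu_{\vec y}-\mu_{\vec y_1}\otimes\cdots\otimes\mu_{\vec y_r}\|=O(rT^{-1/2}).
\]
\end{lemma}

\subsubsection{The two bounds}
Lemma~\ref{Lemma_pinning} lets us evaluate (\ref{eqChain}) in terms of the marginals of $\mu$.
We do so in Section~\ref{Sec_step}, with the following result.

\begin{proposition}\label{Prop_step}
Let $n\geq2T$ and let $\nu$ be $n$-exchangeable.
There is a random $\rho\in\Pst(\Omega)$ such that for all $s\in[0,d]$ and $\pi\in\Pst(\Omega)$,
\begin{align}
\Phi(\nu+s\alpha_n)-\Phi(\nu)&=s\,\Erw J(\rho,\rho)+O(T^{-1/2}),\label{eqEdge}\\
\Phi(\nu+d\beta_{n,\pi})-\Phi(\nu)&=d\,\Erw J(\rho,\pi)+O(T^{-1/2}),\label{eqField}\\
\Phi(\nu+d\kappa_n)-\Phi(\nu)&=\Erw S(\rho)+O(T^{-1/2}).\label{eqStar}
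\end{align}
\end{proposition}

\noindent
The same $\rho$ appears in all three lines.
Subtracting (\ref{eqEdge}) from (\ref{eqStar}) produces the functional in the definition of $b(d)$.
Subtracting (\ref{eqField}) from (\ref{eqEdge}) produces the expression that (\ref{eqConvex}) controls.
In Sections~\ref{Sec_upper} and~\ref{Sec_lower} we sum these differences to obtain the two bounds.

\begin{proposition}\label{Prop_upper}
We have $D(\nu_n)\leq nb(d)+O(n^{2/3})$.
\end{proposition}

\begin{proposition}\label{Prop_lower}
If (\ref{eqConvex}) holds, then $D(\nu_n)\geq nb(d)-O(n^{2/3})$.
\end{proposition}

\noindent
Lemma~\ref{Lemma_Poisson} and Propositions~\ref{Prop_upper} and~\ref{Prop_lower} together prove Theorem~\ref{Thm_general}.

\subsection{Adding a batch of constraints}\label{Sec_step}
We prove Proposition~\ref{Prop_step}.
The measure $\rho$ is the empirical distribution of the marginals $\mu_1,\ldots,\mu_n$, adjusted to have mean exactly $u$.
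Namely, let $\bar\mu=\frac1n\sum_{i\leq n}\mu_i=\bck{\lambda_\sigma}$ and $\eps=1-1/(q\max_\omega\bar\mu(\omega))$.
Let $\rho$ put mass $(1-\eps)/n$ on each $\mu_i$ and mass $1/q-(1-\eps)\bar\mu(\omega)\geq0$ on each vertex $\omega$ of the simplex.
Then $\rho\in\Pst(\Omega)$ and $0\leq\eps\leq q\|\bar\mu-u\|$.
Because $\mu$ is a posterior distribution of $\SIGMA^*$, (\ref{eqBalanced}) gives
\begin{equation}\label{eqEps}
\Erw\eps/q\leq\Erw\bck{\|\lambda_\sigma-u\|}=\Erw\|\lambda_{\SIGMA^*}-u\|=O(T^{-1/2}).
\end{equation}

We treat the three kinds of constraints at once.
Let $\vec f:\Omega\times\Omega^\ell\to[1/K,K]$ be a random function, $\ell\leq k$, and let $\eta$ be the law of
$\sigma\mapsto\vec f(\sigma_{n+1},\sigma_{\vec y_1},\ldots,\sigma_{\vec y_\ell})$.
The process $\G(s\eta)$ is generated by $\GAMMA=\Po(s)$ independent copies $\vec f_i$ of $\vec f$ and an array $\vec y=(\vec y_{i,j})_{i\leq\GAMMA,j\leq\ell}$ of independent uniform indices in $[n]$.
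By (\ref{eqL}),
\[
L(\sigma):=L_{s\eta}(\G(s\eta),\sigma)=e^{s-s\bar f(\sigma_{n+1},\lambda_\sigma,\ldots,\lambda_\sigma)}\prod_{i=1}^{\GAMMA}\vec f_i(\sigma_{n+1},\sigma_{\vec y_{i,1}},\ldots,\sigma_{\vec y_{i,\ell}}),\qquad\text{where }\bar f=\Erw\vec f.
\]
For an array $\tau=(\tau_{i,j})$ of spins define
\[
W(\tau)=\frac1q\sum_{\omega\in\Omega}e^{s-s\bar f(\omega,u,\ldots,u)}\prod_{i=1}^{\GAMMA}\vec f_i(\omega,\tau_{i,1},\ldots,\tau_{i,\ell}).
\]
The multilinear extension of $W$ is given by the same formula.
We claim that
\begin{equation}\label{eqMaster}
\Phi(\nu+s\eta)-\Phi(\nu)=\Erw\Lambda\big(W((\MU_{i,j}^{(\rho)})_{i,j})\big)+O(T^{-1/2}).
\end{equation}

By Lemma~\ref{Lemma_chain} the left side is $\Erw\Lambda(\bck L)$.
Condition on $\GAMMA$ and the $\vec f_i$, which are independent of $\mu$.
We change $\bck L$ in three steps.
\begin{enumerate}
\item Under $\mu$ the spin $\sigma_{n+1}$ is uniform and independent of $\sigma_1,\ldots,\sigma_n$.
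So replacing $\lambda_\sigma$ by $u$ turns $\bck L$ into $\bck{W(\sigma_{\vec y})}$.
The error is $O(K^{\GAMMA})\bck{\|\lambda_\sigma-u\|}$.
\item Replacing $\mu_{\vec y}$ by the product of its marginals turns $\bck{W(\sigma_{\vec y})}$ into $W((\mu_{\vec y_{i,j}})_{i,j})$.
The error is $O(K^{\GAMMA})\|\mu_{\vec y}-\bigotimes_{i,j}\mu_{\vec y_{i,j}}\|$.
\item Given $\mu$, the $\mu_{\vec y_{i,j}}$ are independent uniform picks from $\mu_1,\ldots,\mu_n$.
Couple them with independent samples $\MU_{i,j}^{(\rho)}$ so that each pair differs with probability at most $\eps$.
Passing to $W((\MU_{i,j}^{(\rho)})_{i,j})$ then causes a mean absolute error of $O(K^{\GAMMA}\GAMMA\eps)$.
\end{enumerate}
By (\ref{eqEps}) and Lemma~\ref{Lemma_pinning}, the total absolute error has conditional mean $O(K^{\GAMMA}(\GAMMA+1)T^{-1/2})$.
Both $L$ and $W$ take values in $[e^{-dK}K^{-\GAMMA},e^dK^{\GAMMA}]$, and on this interval $\Lambda$ is $O(\GAMMA+1)$-Lipschitz.
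Since $\Erw[K^{\GAMMA}(\GAMMA+1)^2]=O(1)$ uniformly for $s\leq d$, we obtain (\ref{eqMaster}).

For $\vec f=\PSI^\circ$ and $s=d$, equation (\ref{eqMaster}) is (\ref{eqStar}).
For the other two lines take
\[
\vec f(\omega,\tau_1,\ldots,\tau_k)=\PSI(\tau_1,\ldots,\tau_k)\qquad\text{and}\qquad\vec f(\omega,\tau_1)=\PSI^\circ(\tau_1,\MU_2^{(\pi)},\ldots,\MU_k^{(\pi)}).
\]
In both cases $\vec f$ does not depend on $\omega$, and $\bar f(\omega,u,\ldots,u)=\xi=1$.
Hence, given $\rho$ and $\GAMMA$, the argument of $\Lambda$ in (\ref{eqMaster}) is a product of $\GAMMA$ independent factors of mean one.
Now (\ref{eqProduct}) and $\Erw\GAMMA=s$ yield (\ref{eqEdge}) and (\ref{eqField}).\qed

\subsection{The upper bound}\label{Sec_upper}
To prove Proposition~\ref{Prop_upper} we add one variable at a time.
Let $n\geq2T$, $x=(n/(n+1))^{k-1}$ and $\nu=x\nu_n$.
Split $\nu_{n+1}$ according to whether the index $n+1$ is picked never, once or several times.
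The three parts are $\nu$, $xd\kappa_n$ and a measure of mass $O(1/n)$.
Thus
\[
\|\nu_{n+1}-(\nu+d\kappa_n)\|=O(1/n),\qquad\nu_n=\nu+s\alpha_n\quad\text{with}\quad s=\frac{dn}k(1-x)=\frac{d(k-1)}k+O(1/n).
\]
Here $0\leq s\leq d$, because $1-x\leq(k-1)/(n+1)$.
So the Lipschitz bound from Lemma~\ref{Lemma_chain}, (\ref{eqStar}) and (\ref{eqEdge}) give
\[
\Phi(\nu_{n+1})-\Phi(\nu_n)=\Erw\Big[S(\rho)-\frac{d(k-1)}kJ(\rho,\rho)\Big]+O(T^{-1/2})\leq b(d)+O(T^{-1/2}).
\]
For large $N$ set $T=\lceil N^{2/3}\rceil$ and sum over $2T\leq n<N$.
As $\Phi(0)=0$, Lemma~\ref{Lemma_chain} shows that $\Phi(\nu_{2T})=O(T)$.
With (\ref{eqCost}) we conclude that $D(\nu_N)\leq\Phi(\nu_N)\leq Nb(d)+O(T+NT^{-1/2})=Nb(d)+O(N^{2/3})$.\qed

\subsection{The lower bound}\label{Sec_lower}
To prove Proposition~\ref{Prop_lower} we trade unary constraints for ordinary ones in $n$ batches.
Let $n$ be large, $T=\lceil n^{2/3}\rceil$ and $\pi\in\Pst(\Omega)$.
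Put
\[
\eta_j=j\frac dk\alpha_n+(n-j)d\beta_{n,\pi}\qquad(0\leq j\leq n),
\]
so that $\eta_n=\nu_n$.
For $j<n$ the intensity $\nu=\eta_j-d\beta_{n,\pi}$ is $n$-exchangeable, and $\eta_{j+1}=\nu+\frac dk\alpha_n$.
Therefore (\ref{eqEdge}), (\ref{eqField}) and (\ref{eqConvex}) give
\begin{equation}\label{eqSwap}
\Phi(\eta_{j+1})-\Phi(\eta_j)=\frac dk\Erw\big[J(\rho,\rho)-kJ(\rho,\pi)\big]+O(T^{-1/2})\geq-\frac{d(k-1)}kJ(\pi,\pi)-O(T^{-1/2}).
\end{equation}

In $\G(\eta_0)$ each of the $n$ variables independently receives $\Po(d)$ unary constraints.
Hence the average of $L_{\eta_0}(\G(\eta_0),\sigma)$ over a uniform $\sigma$ is a product of $n$ independent copies of the argument of $\Lambda$ in (\ref{eqS}).
This product is the density of $\G^*(\eta_0)$, evaluated at $\G(\eta_0)$, and each factor has mean one.
So $D(\eta_0)=nS(\pi)$ by (\ref{eqProduct}).
Summing (\ref{eqSwap}) and using (\ref{eqCost}) at both ends, we get
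\[
D(\nu_n)\geq n\Big(S(\pi)-\frac{d(k-1)}kJ(\pi,\pi)\Big)-O(n^{2/3}).
\]
The error term is uniform in $\pi$, so we may take the supremum.\qed

\subsection{Proof of Lemma~\ref{Lemma_Poisson}}\label{Sec_Poisson}
Write $\zeta=\zeta(\SIGMA^*)\in[1/K,K]$.
Given $\SIGMA^*$, draw an infinite sequence of independent pairs from (\ref{eqTeacher}).
The first $\vec m=\Po(dn/k)$ of them form $\G^*$.
The first $\vec m'=\Po(\zeta dn/k)$ form $\G^*(\nu_n)$ once we retain only the multiset of functions $\sigma\mapsto\psi(\sigma_y)$.
This loses no information on $\SIGMA^*$, because the posterior depends on the pairs only through that multiset.

Given $\zeta$, the numbers $\vec m,\vec m'$ are independent of $\SIGMA^*$ and of the sequence.
We can couple them so that $\Erw|\vec m-\vec m'|=\frac{dn}k\Erw|\zeta-1|=O(\sqrt n)$.
Each pair has conditional density at most $K^2$ with respect to a pair of the null model.
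So by (\ref{eqGolden}) and the chain rule, one more pair raises the mutual information with $\SIGMA^*$, given any value of $\zeta$, by an amount in $[0,2\ln K]$.
Hence $I(\SIGMA^*,\G^*\mid\zeta)=I(\SIGMA^*,\G^*(\nu_n)\mid\zeta)+O(\sqrt n)$.
Dropping the conditioning changes each side by at most $H(\zeta)\leq q\ln(n+1)$.

Finally, (\ref{eqGolden}) and (\ref{eqPoissonKL}) show that for a uniform $\vec y\in[n]^k$,
\[
I(\SIGMA^*,\G^*(\nu_n))+D(\nu_n)=\frac{dn}k\Erw\big[\Lambda(\PSI(\SIGMA^*_{\vec y}))-\PSI(\SIGMA^*_{\vec y})+1\big]=\frac{dn}k\cE+O(1).
\]
The last step holds because the entries of $\vec y$ are distinct with probability $1-O(1/n)$, and then $\SIGMA^*_{\vec y}$ is uniform.\qed

\subsection{Proof of Lemma~\ref{Lemma_pinning}}\label{Sec_pinning}
The norm is at most $2$, so we may assume that $r\leq\sqrt T$.
Then $\vec y$ has a repeated entry with probability at most $r^2/n\leq rT^{-1/2}$.
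It thus suffices to treat a fixed $y$ with distinct entries.

By exchangeability, the entropy of one of $\SIGMA^*_1,\ldots,\SIGMA^*_n$ given $\G^*(\nu)$ and $t$ of the others is a number $h_t$ that depends only on $t$.
Since conditioning reduces entropy, $\ln q\geq h_0\geq\cdots\geq h_{n-1}\geq0$.
Suppose that $\THETA=t$ and that $r'\leq r$ entries of $y$ exceed $t$.
The spins at the other entries are constant under $\mu$, so the chain rule for entropy gives
\[
\Erw\big[\KL{\mu_y}{\mu_{y_1}\otimes\cdots\otimes\mu_{y_r}}\mid\THETA=t\big]
=\Erw\Big[\sum_{j=1}^rH(\mu_{y_j})-H(\mu_y)\,\Big|\,\THETA=t\Big]
=\sum_{j=0}^{r'-1}(h_t-h_{t+j})\leq r(h_t-h_{t+r}).
\]
Note that $t+r<2T\leq n$.
The sum $\sum_{t<T}(h_t-h_{t+r})$ telescopes and is at most $r\ln q$.
So the divergence has mean at most $r^2\ln q/T$.
By the inequalities of Pinsker and Jensen, $\Erw\|\mu_y-\bigotimes_j\mu_{y_j}\|\leq r\sqrt{2\ln q/T}$.\qed

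\subsection{Proof of Theorem~\ref{Thm_main}}\label{Sec_main}
We return to the original weights, with values in $(0,2)$ and arbitrary $\xi$.
The three arguments of $g$ in (\ref{eqPOS}) all have mean $\xi$, so (\ref{eqPOS}) is an equality for affine $g$.
The series
\[
\Lambda(x)=x-1+\sum_{l\geq2}\frac{(1-x)^l}{l(l-1)}
\]
converges uniformly on $[0,2]$.
Hence {\bf POS} implies (\ref{eqPOS}) for $g(x)=\Lambda(x/\xi)=(\Lambda(x)-x\ln\xi)/\xi$.
This is (\ref{eqConvex}) for the weights $\PSI/\xi$, to which Theorem~\ref{Thm_general} therefore applies.

Let $S,J,\cE,b$ refer to these normalised weights.
By {\bf SYM} the exponential factor in (\ref{eqS}) equals one, and the argument of $\Lambda$ there has mean one given $\GAMMA$.
Using $\Lambda(cx)/c=\Lambda(x)+x\ln c$ with $c=q\xi^{\GAMMA}$ and with $c=\xi$, we find
$\cB(d,\pi)=S(\pi)+\ln q+d\ln\xi-\frac{d(k-1)}k(J(\pi,\pi)+\ln\xi)$.
Consequently,
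\begin{equation}\label{eqTranslate}
\sup_{\pi\in\Pst(\Omega)}\cB(d,\pi)=b(d)+\ln q+\frac dk\ln\xi,\qquad\text{and likewise}\qquad
\frac1{\xi q^k}\sum_{\tau\in\Omega^k}\Erw\Lambda(\PSI(\tau))=\cE+\ln\xi.
\end{equation}
So the limit claimed in Theorem~\ref{Thm_main} equals $\frac dk\cE-b(d)$, as required.\qed

\section{Applications}

\subsection{Proof of Theorem~\ref{Thm_sbm}}
Take $\Omega=[q]$, $k=2$ and the single weight function $\psi(\omega,\tau)=1-c_\omega\vec1\{\omega=\tau\}$.
Then $1-\psi(\mu,\mu')=\sum_\omega c_\omega\mu(\omega)\mu'(\omega)$.
As for the Potts model in~\cite[Section~4.1]{CKPZ}, expanding the $l$th power turns the left side of (\ref{eqPOS}) into
\[
\sum_{\omega_1,\ldots,\omega_l}c_{\omega_1}\cdots c_{\omega_l}\bigg(\Erw\prod_{j=1}^l\MU_1^{(\rho)}(\omega_j)-\Erw\prod_{j=1}^l\MU_1^{(\pi)}(\omega_j)\bigg)^2\geq0.
\]
So {\bf POS} holds, and $\psi/\xi$ satisfies (\ref{eqConvex}) by the first paragraph of Section~\ref{Sec_main}.
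Since $d\psi(\omega,u)/\xi=d_\omega$, Theorem~\ref{Thm_general} gives the stated formula.\qed

\subsection{Proof of Corollary~\ref{Cor_threshold}}
Normalise so that $\xi=1$.
Given $\SIGMA^*=\sigma$, the density of $\G^*$ with respect to the law of $\G$ is $\psi_G(\sigma)\zeta(\sigma)^{-m}$, where $m$ is the number of pairs in $G$.
Hence
\begin{align*}
\KL{\G^*}{\G}&=\Erw\ln\Big(q^{-n}\sum_{\sigma\in\Omega^n}\psi_{\G^*}(\sigma)\zeta(\sigma)^{-\vec m}\Big),\\
\KL{\G^*,\SIGMA^*}{\G,\SIGMA_{\G}}&=\Erw\ln\Big(q^{-n}\sum_{\sigma\in\Omega^n}\psi_{\G^*}(\sigma)\Big)-\Erw[\vec m\ln\zeta(\SIGMA^*)].
\end{align*}
The second divergence is at least the first by data processing.
It exceeds the first by at most $O(\sqrt n)$, by (\ref{eqBalanced}) and because {\bf BAL} gives $\zeta\leq1$.
Further, (\ref{eqGolden}), (\ref{eqBalanced}) and Theorem~\ref{Thm_general} show that for a uniform $\vec y\in[n]^k$,
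\[
\KL{\G^*}{\G}=\frac{dn}k\Erw\Lambda\big(\PSI(\SIGMA^*_{\vec y})/\zeta(\SIGMA^*)\big)-I(\SIGMA^*,\G^*)=nb(d)+O(n^{2/3}).
\]
So the limit in the corollary exists and equals $b(d)\geq0$.
Deleting each pair independently with a fixed probability lowers $d$ in both models and cannot increase their divergence.
Thus $b$ is non-decreasing.
The assertion follows, since $\dinf=\inf\{d>0:b(d)>0\}$ by (\ref{eqTranslate}).\qed

\end{document}
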